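\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\title{A Note on Sorted Cliques and the Stability of Community Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short, self-contained proof of the stability theorem for community trees, due to Chen, Chen, Guo and Banerjee.
The theorem bounds the bottleneck distance between two community trees by the total star number, which is the sum of a removal star number and an addition star number.
The proof sorts the cliques by size and reads a matching of the persistent diagrams off the sorted list.
It uses no homology and no general stability theorem.
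With no extra work, it replaces the sum of the two star numbers by their maximum, and this bound is sharp.
\end{abstract}

\section{Introduction}

The clique percolation method (CPM \cite{palla}) finds the communities of a network by linking $k$-cliques that share $k-1$ vertices.
Chen, Chen, Guo and Banerjee \cite{ccgb} arranged the communities of all orders $k$ in a community tree.
Their main theorem says that the persistent diagram of this tree moves by at most the total star number ($TSN$) when the network is edited.
The bound was later used to decide when the tree of a dynamic network should be updated \cite{guo}.

In this note, we prove that theorem directly from the definitions.
The key observation concerns the deletion of some edges at one vertex.
Each clique then loses at most one vertex.
So if the cliques are sorted by decreasing size, with the intact ones first among those of equal size, \emph{the list is still sorted after the deletion}.
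Every position in a sorted list gives a point of the diagram, and we match the points that have the same position.

The argument in \cite{ccgb} deletes whole vertices instead.
It rests on a one-vertex lemma that is stated without proof, and on a monotonicity inequality for nested graphs that can fail (Section~\ref{sec:ex}).
We use neither.
One could also obtain a complete proof, including our sharper bound, by showing that the two trees are interleaved and invoking the stability theorem for merge trees \cite{mbw} or for persistence modules \cite{chazal,harker}.
That route leaves the construction of the matching to the cited theorem.

Several of our ingredients have precedents.
The description of communities through overlaps of large cliques goes back to \cite{palla}, and Guo et al.\ \cite{guo} label a community by its largest clique, breaking ties by index.
Gasparovic et al.\ \cite{gasparovic} compare the merge heights of two labeled trees by carrying paths from one filtration to the other.
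The idea that a common ordering yields a matching comes from the elementary stability proofs of Cohen-Steiner, Edelsbrunner and Morozov \cite{vines} and of Skraba and Turner \cite{skraba}.
Those proofs use the pairing produced by the persistence algorithm, interpolate between two filtrations, and follow the changes of order along the way.
What we add is the single list above, which makes all three steps unnecessary.

\section{Background}

\subsection{Clique communities and chains}

Graphs are finite, simple and nonempty.
A \emph{clique} is a nonempty set of pairwise adjacent vertices, not necessarily maximal, and a $k$-clique is one of size $k$.
For $k\geq1$, call two $k$-cliques adjacent when they share $k-1$ vertices.
The connected classes of this relation are the {\bf $k$-communities}, and $k$ is their {\bf order}.
A community is usually drawn as the union of its cliques, but we keep track of the class itself.
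There is exactly one $1$-community, which stands for the whole graph.

Let $C$ be a clique and $1\le k\leq|C|$.
We can pass between any two $k$-subsets of $C$ by exchanging one vertex at a time, so they all belong to one $k$-community, denoted $[C]_k$.
A {\bf $k$-chain} is a sequence of cliques of size at least $k$ in which consecutive members share at least $k-1$ vertices.
For cliques $C,D$ of size at least $k$,
\begin{equation}
[C]_k=[D]_k \iff \text{some $k$-chain joins $C$ to $D$}.
\label{eq:chain}
\end{equation}
Indeed, a sequence of adjacent $k$-cliques from a subset of $C$ to a subset of $D$ gives such a chain once $C$ and $D$ are attached to its ends.
Conversely, consecutive members of a $k$-chain contain equal or adjacent $k$-cliques.

\subsection{Community trees}

For $k\geq2$, adjacent $k$-cliques share a $(k-1)$-clique.
Hence the $(k-1)$-subsets of all the cliques in a $k$-community lie in a single $(k-1)$-community, its \emph{parent}.
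This nesting defines the {\bf community tree} $T(G)$ of \cite{ccgb,guo}, drawn with the $1$-community as its root at the bottom.
Every clique $C$ determines a path
$$
[C]_{|C|},\ [C]_{|C|-1},\ \dots,\ [C]_1
$$
from its \emph{top} $[C]_{|C|}$ down to the root.
Adding isolated vertices to $G$ does not change the tree.

\section{Stability of community trees}

\subsection{Persistent diagram and bottleneck distance}

We recall the definitions of \cite{ccgb}.
A {\bf component} of $T(G)$ is a path from a leaf to the root, and its {\bf birth time} $b$ is the order of that leaf.
When living components meet at a node on the way down, one with the highest birth time survives.
The others are eliminated, and the order of the node is their {\bf death time} $d$.
The last survivor receives death time $1$.

The {\bf persistent diagram} $PD(G)$ is the multiset of the points $(d,b)$, one for each component, together with the diagonal $d=b$.
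Ties may be broken in any way, since the survivor at a node has the same birth time whichever is chosen.
As usual \cite{ceh}, diagonal points have countably infinite multiplicity.\footnote{Counting each diagonal point once gives the same distance, because every short segment of the diagonal has the same cardinality under both conventions.}
The {\bf bottleneck distance} between two community trees is
$$
d_B(T(G),T(G'))=\inf_\gamma\ \sup_{p\in PD(G)}\|\gamma(p)-p\|_\infty,
$$
where $\gamma$ runs over the bijections $PD(G)\to PD(G')$.

\subsection{Stability theory}

A set of vertices \emph{covers} a set of edges if it contains an endpoint of each of them.

\begin{definition}[\cite{ccgb}]
The \textbf{removal star number} $RSN(G',G)$ is the least size of a set covering $E(G)\setminus E(G')$.
The \textbf{addition star number} $ASN(G',G)$ is the least size of a set covering $E(G')\setminus E(G)$.
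Their sum is the \textbf{total star number} $TSN(G',G)$.
\end{definition}

\begin{theorem}\label{thm:main}
For any graphs $G$ and $G'$, put $r=RSN(G',G)$ and $a=ASN(G',G)$.
There is a bijection $\gamma:PD(G)\to PD(G')$ with $\gamma(p)-p\in[-r,a]^2$ for every $p$.
In particular,
$$
d_B(T(G),T(G'))\ \leq\ \max\{r,a\}\ \leq\ TSN(G',G).
$$
\end{theorem}

The proof is in Appendix~\ref{app}.
The bound by $TSN$ is Theorem~2 of \cite{ccgb}.
The maximum appears because removals and additions act in opposite directions: under our matching, removals can only lower birth and death times, and additions can only raise them.
For instance, replacing the neighbors of one vertex by any other set of neighbors moves the diagram by at most $1$, although the $TSN$ may be $2$.

\section{Examples}\label{sec:ex}

We first illustrate the matching.
Let $G$ be the union of the triangles $123$, $234$ and $345$, and let $H$ be $G$ without the edge $24$.
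We repair each broken clique by dropping the vertex $4$.
The sorted lists and their points $(d,b)$ begin as follows.
\begin{center}
\begin{tabular}{ccccc}
\toprule
position & clique of $G$ & point of $PD(G)$ & clique of $H$ & point of $PD(H)$\\
\midrule
1 & $123$ & $(1,3)$ & $123$ & $(1,3)$\\
2 & $345$ & $(3,3)$ & $345$ & $(2,3)$\\
3 & $234$ & $(3,3)$ & $23$ & $(2,2)$\\
\bottomrule
\end{tabular}
\end{center}
All later positions give diagonal points.
The deletion splits the $3$-community in two, and the second row records the new branch.

The same graphs show why we do not delete whole vertices.
We have $G-4\subset H\subset G$, and $\{4\}$ is a minimum cover of the removed edge.
The graph $G-4$ is a triangle with a pendant edge, so it has the same diagram as $G$.
Thus
$$
d_B(T(G),T(H))=\tfrac12>0=d_B(T(G),T(G-4)),
$$
contrary to inequality (2) in the appendix of \cite{ccgb}.

Finally, the bound $\max\{r,a\}$ is attained for every pair $(r,a)$.
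The pair $(0,0)$ is trivial, so by symmetry we may assume $r\geq a$ and $r\geq1$.
Take $G=K_{2r+1}$, and form $G'$ by deleting $r$ vertices and adding $a$ disjoint edges on new vertices.
Then $ASN=a$.
Also $RSN=r$, because the removed edges are covered by the deleted vertices and include $r$ disjoint edges.
The point $(1,2r+1)$ of $PD(G)$ is at distance $r$ from the diagonal, and every birth time in $T(G')$ is at most $r+1$.
Hence $d_B(T(G),T(G'))\geq r$.

\section{Discussion and Future Work}

We have derived the stability of community trees from a rule for breaking ties among cliques of equal size.
The rule gives an explicit matching and the best bound in terms of the two star numbers.
We close with two questions.

\begin{itemize}
\item {\bf Tracking communities over time.}
Our matching involves a choice of covers and of the order in which their vertices are processed.
Can it be maintained cheaply alongside the dynamic algorithm of \cite{guo}, which stores only maximal cliques?

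\item {\bf Weighted networks.}
The list stays sorted because sizes are integers and fall by at most one.
Is there an equally direct matching when cliques are ranked by real weights?
\end{itemize}

\appendix
\section{Proof of Theorem~\ref{thm:main}}\label{app}

We start by reading the diagram off a list.
A {\bf sorted list} for $G$ is a sequence $C_1,\dots,C_n$ of all the cliques of $G$, repetitions allowed, with $|C_1|\geq\dots\geq|C_n|$.
Put $b_i=|C_i|$, $d_1=1$, and
$$
d_i=\max\{k:\ \text{some $k$-chain joins $C_i$ to a clique $C_j$ with $j<i$}\}\qquad(i>1).
$$
Any two cliques form a $1$-chain, so $1\leq d_i\leq b_i$.

\begin{lemma}\label{lem:list}
For any sorted list, $PD(G)$ consists of $(d_1,b_1),\dots,(d_n,b_n)$ and the diagonal.
\end{lemma}

\begin{proof}
Let $P_i$ be the path of $C_i$ in $T(G)$.
These paths cover the tree, and two paths that meet stay together down to the root.
By \eqref{eq:chain}, for $i>1$ the number $d_i$ is the highest order at which $P_i$ meets an earlier path.

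Call $P_i$ \emph{new} if its top lies on no earlier path.
If $P_i$ is not new, then $d_i=b_i$, and its point is absorbed by the diagonal.
If $P_i$ is new, its top is a leaf, since a child would lie on a longer, hence earlier, path.
Conversely, each leaf is the top of exactly one new path, the first that contains it.
So the new paths are the components, and their birth times are the numbers $b_i$.

The earliest path through a node is new, and no other path through that node is longer.
We may therefore choose it as the survivor there.
Then $P_1$ is the last survivor, and every other new path $P_i$ dies on first meeting an earlier path, at order $d_i$.
\end{proof}

\begin{lemma}\label{lem:star}
Let $H$ be obtained from $G$ by deleting some of the edges at a vertex $v$.
Then some bijection $PD(G)\to PD(H)$ lowers each coordinate of each point by $0$ or $1$.
\end{lemma}

\begin{proof}
Call a clique $C$ of $G$ \emph{intact} if it is a clique of $H$, and in that case put $\tilde C=C$.
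Otherwise $C$ contains a deleted edge, and we put $\tilde C=C\setminus\{v\}$, which is a clique of $H$ of size $|C|-1$.

List the cliques of $G$ as $C_1,\dots,C_n$ by decreasing size, with the intact ones first among those of equal size.
Under $C\mapsto\tilde C$, the block of cliques of size $s$ acquires the sizes $s,\dots,s,s-1,\dots,s-1$, in this order.
Also, every clique of $H$ is an intact clique of $G$.
Hence $\tilde C_1,\dots,\tilde C_n$ is a sorted list for $H$.
Let $(\tilde d_i,\tilde b_i)$ be its points.
By Lemma~\ref{lem:list}, sending $(d_i,b_i)$ to $(\tilde d_i,\tilde b_i)$ and fixing the remaining diagonal points defines a bijection $PD(G)\to PD(H)$.

We have $b_i-1\leq\tilde b_i\leq b_i$ for all $i$, and $\tilde d_1=d_1$.
Now let $i>1$.
\begin{itemize}
\item A $k$-chain of $H$ from $\tilde C_i$ to $\tilde C_j$ becomes a $k$-chain of $G$ from $C_i$ to $C_j$ when these two cliques are attached to its ends.
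Hence $\tilde d_i\leq d_i$.
\item Apply $C\mapsto\tilde C$ to a $k$-chain of $G$ from $C_i$ to $C_j$, where $k\geq2$.
Each member and each intersection loses at most the vertex $v$, so the result is a $(k-1)$-chain of $H$ from $\tilde C_i$ to $\tilde C_j$.
Hence $\tilde d_i\geq d_i-1$, the case $d_i=1$ being trivial.\qedhere
\end{itemize}
\end{proof}

\noindent{\bf Proof of Theorem~\ref{thm:main}.}
After adding isolated vertices, we may assume that $G$ and $G'$ have the same vertex set.
Let $G_0$ be the graph on this set with edges $E(G)\cap E(G')$.

\smallskip
\noindent{\bf Part I: Removed edges.}
Let $v_1,\dots,v_r$ cover $E(G)\setminus E(G')$.
Starting from $G$, for $t=1,\dots,r$ delete the remaining edges of $E(G)\setminus E(G')$ at $v_t$.
This ends at $G_0$.
Composing the $r$ bijections from Lemma~\ref{lem:star} gives a bijection $\alpha:PD(G)\to PD(G_0)$ that lowers each coordinate by an amount in $[0,r]$.

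\smallskip
\noindent{\bf Part II: Added edges.}
The same construction, started from $G'$, gives a bijection $\beta:PD(G')\to PD(G_0)$ that lowers each coordinate by an amount in $[0,a]$.
Therefore $\gamma=\beta^{-1}\circ\alpha$ changes each coordinate by an amount in $[-r,a]$.
\hfill$\Box$

\end{document}
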